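# The price of data-dependent trajectory lengths in distributionally robust iterative model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust iterative model predictive control (MPC) collects one sample of the uncertainty per time-step, so the controller's decisions determine how much data it has. This paper asks how safe its trajectories are when their lengths can vary by a factor $\rho>1$. We consider finitely supported uncertainty and polyhedral ambiguity balls, such as total variation and 1-Wasserstein balls, that miss the true distribution with probability $\alpha$ at a large fixed sample size. In the worst case over control problems and risk levels, a late trajectory violates the risk constraint with probability asymptotic to $\frac{\sqrt\rho-1}{\sqrt\rho+1}(\log\rho)\,\alpha\log(1/\alpha)$ as $\alpha\to0$. If the shape of the ball may also vary, no guarantee remains for an individual trajectory. For every $\rho>1$ and every confidence level, there are valid ambiguity sets and a linear problem, tailored to a given late iteration, whose trajectory is unsafe with probability arbitrarily close to one. Averaged over many iterations the probability is at most $\rho\alpha$, and a classical reweighting of the samples restores the level $\alpha$ in the limit.

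## I. Introduction

A controller that repeats a task can learn about its environment along the way. In the scheme of Zolanvari and Cherukuri [1], [2], each execution imposes a conditional value-at-risk (CVaR) constraint for every distribution in an ambiguity set built from the samples seen so far. Suppose that a set built from $N$ samples contains the true distribution with probability $\zeta$. Each trajectory is then stated to be safe with probability $\zeta$ [1, Proposition V.1].

However, $N$ is not fixed. It grows by the lengths of the earlier trajectories, and these were planned from the same data. A robot that underestimates a risk takes a shortcut, finishes early, and gathers fewer of the samples that would correct it. We ask what this feedback costs. The controller cannot stop sampling at a favorable moment. It can only sample faster or slower, within the ratio $\rho$ of its longest trajectory to its shortest.

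*Literature review:* The scheme of [1] builds on learning MPC [3]. Its safety argument, repeated in [2], treats the sample size as deterministic. In statistics, it is well known that a data-dependent sample size inflates error probabilities; see [4] for two-stage designs. The usual remedy is to cover many sample sizes at once [5], [6]. For a standard Brownian motion $B$, the cost of covering a window of ratio $\rho$ is known sharply [7]:

$$\Pr\Big(\max_{1\le t\le\rho}B_t/\sqrt t\ge z\Big)\sim\tfrac12(\log\rho)\,z\phi(z),\qquad z\to\infty. \tag{1}$$

This equals $(\log\rho)\,\alpha\log(1/\alpha)$ to first order, where $\alpha$ is the Gaussian tail at $z$.

Martingales whose variance is controlled within a fixed ratio are studied in the theory of $G$-expectation. For a fixed threshold, Peng and Zhou [8] show that such control inflates a one-sided tail by a factor below two. For a self-normalized threshold, which is our case, Zhang [9] obtains logarithmic asymptotics. We are not aware of earlier exact asymptotics. We borrow two tools: the mixture change of measure of Lai and Siegmund [10], and McNamara's straight switching line for a diffusion with two modes [11].

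*Setup and contributions:* We take finitely supported uncertainty and polyhedral balls of radius $z/\sqrt N$ around the empirical distribution. Let $\alpha$ be their miscoverage probability at a large fixed $N$.

Our first result (Theorem V.2) concerns control problems whose trajectory lengths stay within a fixed factor $\rho>1$. The worst-case probability that a late trajectory is unsafe is

$$(1+o(1))\,\frac{\sqrt\rho-1}{\sqrt\rho+1}\,(\log\rho)\;\alpha\log\frac1\alpha\qquad\text{as }\alpha\to0 .$$

The constant depends on neither the ball nor the distribution. It improves on the bound obtained from (1) by the factor $(\sqrt\rho-1)/(\sqrt\rho+1)$, which is about $0.17$ for $\rho=2$.

Our second result (Theorem V.3) shows that there is no bound that is uniform in the shape of the ball. For every $\rho>1$ and $\zeta<1$, ambiguity sets with confidence $\zeta$ can yield a trajectory that is unsafe with probability close to one. Thus the safety statement of [1], [2], read as a statement about a run of the algorithm, is false in general. Their feasibility and convergence results are not affected.

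Both lower bounds use linear problems that are built for the given iteration and distribution, with a sufficiently large CVaR parameter $\beta$. Section VI gives a single simple problem, valid for any $\beta$, in which most trajectories are unsafe when $\rho$ is large. Proposition V.4 gives two guarantees that do hold.

## II. Preliminaries

*1) Notation:* The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$. For a vector $x$, $\max x$ is its largest coordinate. Throughout,

$$\gamma:=\sqrt\rho,\qquad \kappa:=\frac{\gamma-1}{\gamma+1}.$$

*2) Conditional Value-at-Risk:* For $\beta\in(0,1)$, let $\mathrm{CVaR}^\mu_\beta[Z]=\inf_t\{t+\beta^{-1}\mathbb E^\mu[Z-t]_+\}$. This functional is subadditive and positively homogeneous, and it commutes with adding constants. For $Z\ge0$, the choice $t=0$ gives

$$\mathrm{CVaR}_\beta^\mu[Z]\le\beta^{-1}\mathbb E^\mu Z,\quad\text{with equality if }\mu(Z>0)\le\beta. \tag{2}$$

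*3) A tail bound:* If $\xi_1,\dots,\xi_N$ are i.i.d. with values in $[-1,1]$, then by [12, Corollary 2.2]

$$\Pr\Big(\sum_i(\xi_i-\mathbb E\xi_i)\ge x\sqrt N\Big)\le5.7\,\bar\Phi(x)\quad\text{for all }x. \tag{3}$$

## III. Problem Statement

We recall the DR-RC-Iterative-MPC scheme of [1]. A system $x_{t+1}=f(x_t,u_t)$, with compact convex state and input sets $\mathcal X$ and $\mathcal U$, is to be driven from $x_S$ to an equilibrium $x_F$. The stage cost $r\ge0$ is continuous and vanishes only at $(x_F,0)$. For a continuous function $g$ and an uncertainty $w\sim\mathbb P$ with values in $\mathcal W$, every state should satisfy

$$\mathrm{CVaR}^{\mathbb P}_\beta[g(x_t,w)]\le\delta. \tag{4}$$

Iteration $j\ge1$ starts with $N_{j-1}$ i.i.d. samples and an ambiguity set $\mathcal D^{j-1}$ built from them. At each time-step, it minimizes the cost over a horizon $K$ plus the stored cost-to-go of the terminal state. The terminal state must belong to a stored safe set, and (4) is imposed for all distributions in $\mathcal D^{j-1}$. The iteration reaches $x_F$ after $T_j$ steps, and

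$$N_j=N_{j-1}+T_j .$$

The safe set always contains an initial trajectory from $x_S$ to $x_F$ along which $g\le\delta$ for every $w$. Its update rule plays no role here. Ties are broken by a fixed rule, so $T_j$ is a function of the first $N_{j-1}$ samples.

An *instance* is a choice of $f,\mathcal X,\mathcal U,r,g,\beta,\delta,x_S,x_F,K,N_0$ and the initial trajectory. It has *spread* $\rho$ if there is an integer $a\ge1$ such that $a\le T_j\le\rho a$ for all $j$ and all data. A trajectory is *unsafe* if one of its states violates (4).

**Assumption III.1** *(Polyhedral ambiguity balls):* The set $\mathcal W$ is finite and $\mathbb P$ charges each of its points. There are $z>0$ and a finite nonempty set $\Psi=-\Psi$ of nonconstant functions on $\mathcal W$ such that the ambiguity set for $N$ samples with empirical distribution $\widehat{\mathbb P}_N$ is

$$\big\{\mu:\ \mathbb E^\mu\psi-\mathbb E^{\widehat{\mathbb P}_N}\psi\le z/\sqrt N\ \text{ for all }\psi\in\Psi\big\}. \tag{5}$$

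This covers total variation balls, 1-Wasserstein balls, and interval constraints on finitely many moments. Without changing (5), we center each $\psi$ under $\mathbb P$ and keep only the extreme points of the convex hull of $\Psi$.

Let $S_N=\big(\sum_{i\le N}\psi(\widehat w_i)\big)_{\psi\in\Psi}$ and $\widehat X_N=S_N/\sqrt N$, and let $\Sigma$ be the covariance of $S_1$. The set (5) misses $\mathbb P$ exactly when $\max\widehat X_N>z$. For deterministic $N\to\infty$, the probability of this event tends to

$$\alpha(z):=\Pr(\max Z>z),\qquad Z\sim\mathcal N(0,\Sigma).$$

For given $\mathbb P$ and $\Psi$, our aim is to determine

$$\mathcal E_j(z,\rho):=\sup_{\text{instances of spread }\rho}\Pr(\text{trajectory }j\text{ is unsafe}).$$

## IV. The Sampling Clock

In this section we reduce the problem to one in continuous time. There, $s\in[0,1]$ measures the number of iterations and a clock $\tau_s$ measures the number of samples.

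A *clocked martingale* is a pair $(M,\tau)$ with the following properties. The clock is $\tau_s=\int_0^sv_{s'}\,ds'$ for a progressively measurable *speed* $v\in[1,\rho]$. The process $M$ is a continuous martingale with $M_0=0$ and bracket $\Sigma\tau$. We write $X_s=M_s/\sqrt{\tau_s}$. The pair is *Brownian* if $M=\int\sqrt v\,dB$, where $B$ is a Brownian motion with covariance $\Sigma$ and $v$ is progressively measurable in the filtration of $B$.

**Proposition IV.1** *(From instances to clocks):* Under Assumption III.1,

$$\limsup_{j\to\infty}\mathcal E_j(z,\rho)\le\sup\Pr(\max X_1\ge z),$$

where the supremum is over all clocked martingales.

*Proof.* Trajectory $j$ can be unsafe only if $\mathbb P\notin\mathcal D^{j-1}$, that is, if $\max\widehat X_{N_{j-1}}>z$. Take any sequence of instances indexed by $j$, and put $n=N_0+a(j-1)$.

Let $\tau^n$ start at zero, have slope $1$ on $[0,N_0/n]$, and have slope $T_i/a$ on the $i$th of the following $j-1$ intervals of length $a/n$. Then $n\tau^n_1=N_{j-1}$. Since $T_i$ is known when iteration $i$ begins, $\sigma_s=\lceil n\tau^n_s\rceil$ is a bounded stopping time, and the first $\sigma_s$ samples determine $\tau^n$ on $[0,s]$. By optional sampling, $M^n=S_\sigma/\sqrt n$ and $M^n(M^n)^\top-\Sigma\sigma/n$ are martingales.

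The slopes of $\tau^n$ lie in $[1,\rho]$, so Donsker's theorem shows that $(M^n,\tau^n)$ is tight with continuous limits. The fourth moments of $M^n$ are bounded, so the martingale properties pass to the limit. Every limit is therefore a clocked martingale. The event $\{\max X_1\ge z\}$ is closed, and the portmanteau theorem finishes the proof. ∎

The converse says that the algorithm can reproduce any Brownian clock.

**Proposition IV.2** *(From clocks to instances):* Under Assumption III.1 with $\rho>1$, every Brownian clocked martingale satisfies

$$\liminf_{j\to\infty}\mathcal E_j(z,\rho)\ge\Pr(\max X_1>z).$$

The instances can be chosen with linear dynamics and cost, polytopic $\mathcal X$ and $\mathcal U$, and $g$ affine in $x$, and so that the violation occurs at $t=1$. Any $\beta\in(0,1)$ with $\beta>\mathbb P(\psi>\min\psi)$ for all $\psi\in\Psi$ can be used.

*Proof. Step 1 (a finite decision tree).* The event is open, so we may approximate $v$ in $L^2$ at an arbitrarily small loss. Consider piecewise constant speeds that take values in a compact subset of $(1,\rho)$ and depend continuously on finitely many past values of $B$. These are dense, and for all large $j$ their time points can be moved to the grid $\{i/j\}$. The past increments of $B$ on this grid are then continuous functions of the past values $X_{i/j}$.

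Partition a large cube into finitely many boxes, called cells, of the form $C=\{x:x_\psi\le c_\psi\text{ for all }\psi\}$. In the rule for the speed, replace each $X_{i/j}$ by the center of its cell, and discard paths that leave the cube. As the cube grows and the cells shrink, the resulting $X_1$ converges almost surely.

We obtain a finite tree with $j$ levels. Each node $\nu$ has a clock value $t_\nu$. At each node other than a leaf, the cell containing $X$ determines the next node. Cell boundaries have probability zero, so a small perturbation makes the $t_\nu$ distinct. Finally, we subdivide the cells, without changing the tree, until all widths $c_\psi+c_{-\psi}$ are at most a small number $\omega$ satisfying

$$2z/\sqrt{t_\nu}>(2z+\omega)/\sqrt{t_{\nu'}}\quad\text{whenever }t_\nu<t_{\nu'}. \tag{6}$$

*Step 2 (routes).* For large $n$, let $N_\nu=\lceil nt_\nu\rceil$ and $a=\lceil n/j\rceil$, and let $N_0$ be the value at the root. Create a *route* for each pair $(\nu,C)$. Its length is $N_{\nu'}-N_\nu$, where $\nu'$ is the next node, or $a$ if $\nu$ is a leaf. All lengths lie in $[a,\rho a]$. The route carries one *test* for each $\psi$:

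$$\frac{\widehat X^\psi_N+z}{\sqrt N}\le b_\psi:=\frac{c_\psi+z}{\sqrt{N_\nu}}. \tag{7}$$

Give the routes distinct prices such that a larger $t_\nu$ means a lower price. Add a most expensive default route with length $a$ and no tests.

Suppose that $N=N_\nu$. Adding the tests for $\psi$ and $-\psi$ and using (6), we see that no route with a larger clock value passes its tests. The route $(\nu,C)$ passes exactly when $\widehat X_N\in C$. Hence a controller that always takes the cheapest passing route follows the tree. By the central limit theorem, its path probabilities converge to those of Step 1 as $n\to\infty$.

*Step 3 (the system).* Let route $R$ have length $T_R$. The state has coordinates $x^{\rm in}$, $x^{\rm err}$ and $x^{R,l}$ for $1\le l<T_R$. The input is $(u^R)_R$, and

$$x^{\rm in}_{t+1}=0,\qquad x^{\rm err}_{t+1}=x_t^{\rm in}-\sum_Ru^R_t,\qquad x^{R,1}_{t+1}=u_t^R,\qquad x^{R,l+1}_{t+1}=x_t^{R,l}. \tag{8}$$

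Let $\mathcal U$ be the unit cube, and let $\mathcal X$ be the face $x^{\rm err}=0$ of the unit cube. At $x_S$ we have $x^{\rm in}=1$ and all other coordinates zero. Put $x_F=0$ and $K=\max_RT_R$.

The constraints force a unit load to be split among the routes at $t=0$. All later inputs are zero, and $x_K=x_F$. With $r(x,u)=\|x\|_1+\sum_Rd_Ru^R$, the price of route $R$ is $T_R+d_R$. Positive numbers $d_R$ can therefore produce any ordering of the prices.

To a test (7), associate the function $\chi=\psi-\min\psi-(b_\psi-\min\psi)/\beta$. Give every test of every route its own depth $l\ge2$. This is possible for large $n$, because the number of tests does not depend on $n$. Define

$$g(x,w)=\delta+\sum_{\text{tests}}x^{R,l}\chi(w).$$

At each time, at most one term of the sum is nonzero. By homogeneity, the robust constraints say that $u_0^R=0$ unless $\sup_{\mu\in\mathcal D}\mathrm{CVaR}^\mu_\beta[\chi]\le0$ for all tests of $R$. So the unique optimum sends the whole load along the cheapest such route, and the instance has spread $\rho$. The default route serves as the initial trajectory.

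Since $\psi$ is an extreme point, there is a signed measure $e$ of total mass zero with $\int\psi\,de=1\ge\int\psi'\,de$ for all $\psi'\in\Psi$. With probability tending to one as $n\to\infty$, the measure $\widehat{\mathbb P}_N+ze/\sqrt N$ is a distribution close to $\mathbb P$ at every node. It then belongs to (5), and (2) gives

$$\sup_{\mu\in\mathcal D}\mathrm{CVaR}^\mu_\beta[\chi]=\frac1\beta\Big(\frac{\widehat X_N^\psi+z}{\sqrt N}-b_\psi\Big),\qquad \mathrm{CVaR}_\beta^{\mathbb P}[\chi]=-\frac{b_\psi}\beta .$$

The first identity shows that the algorithm applies the tests (7). The second shows that the chosen route is unsafe if $c_\psi<-z$ for some $\psi$. Since $\Psi=-\Psi$, this happens at the leaf whenever $\max\widehat X_N>z+\omega$, and $\omega$ is arbitrarily small.

Finally, repeat at depth $1$ the test of each route that has the smallest $b_\psi$. By subadditivity, this does not change the feasible set, and the violation now occurs at $t=1$. ∎

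## V. Safety of DR-RC-Iterative-MPC

We first solve the continuous problem asymptotically. The proof uses Proposition A.1 in the Appendix, which treats a straight boundary and defines the functions $V$ and $A$. We will repeatedly use the identity

$$\lambda M_s-\tfrac12\lambda^2\tau_s=\tfrac12X_s^2-\tfrac12\big(X_s-\lambda\sqrt{\tau_s}\big)^2. \tag{9}$$

**Proposition V.1** *(Self-normalized tail under a bounded speed):* Fix $\rho>1$. Suppose that the largest diagonal entry of $\Sigma$ is $1$ and is attained by $m$ coordinates, no two of which have correlation $1$. Then, as $z\to\infty$,

$$\sup\Pr(\max X_1\ge z)\sim\tfrac m2\,\kappa\,(\log\rho)\,z\phi(z).$$

This holds both over all clocked martingales and over the Brownian ones.

*Proof.* Fix a coordinate of unit variance and drop its index. Let $\mathbb Q_\lambda$ have density $\exp(\lambda M_1-\lambda^2\tau_1/2)$, with expectation $\mathbb E_\lambda$. Under $\mathbb Q_\lambda$, the process $W=M-\lambda\tau$ is a martingale with bracket $\tau$. For a compact interval $\Lambda\subset(0,\infty)$, identity (9) gives

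$$L_s:=\int_\Lambda e^{\lambda M_s-\lambda^2\tau_s/2}\,\frac{d\lambda}\lambda=e^{X_s^2/2}\int_{\sqrt{\tau_s}\Lambda}e^{-(x-X_s)^2/2}\,\frac{dx}x. \tag{10}$$

Every nonnegative $\mathcal F_s$-measurable $\xi$ satisfies

$$\mathbb E\xi=\int_\Lambda\mathbb E_\lambda[\xi/L_s]\,\frac{d\lambda}\lambda. \tag{11}$$

*Upper bound.* By a union bound, it suffices to treat this one coordinate. A coordinate of variance $\sigma^2<1$ poses the same problem at level $z/\sigma$ and is negligible.

Fix a small $\epsilon>0$ and take $\Lambda=[(1-\epsilon)z/\gamma,(1+\epsilon)z]$. Then $\sqrt{\tau_1}\Lambda$ contains $[(1-\epsilon)z,(1+\epsilon)z]$. By (10),

$$1/L_1\le(1+o(1))\,z\phi(X_1)\quad\text{uniformly on }\{z\le X_1\le z+1\}.$$

For fixed $\tau_1$, the quantity $L_1$ increases with $X_1$. So (11) gives $\Pr(X_1>z+1)=O(z\phi(z+1))$, which is negligible. With $H(y)=e^{-y}\mathbf 1\{y\ge0\}$ and $y^*=(X_1^2-z^2)/2$, we obtain

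$$\frac{\Pr(X_1\ge z)}{z\phi(z)}\le(1+o(1))\int_\Lambda\mathbb E_\lambda[H(y^*)]\,\frac{d\lambda}\lambda+o(1). \tag{12}$$

Let $U_s=W_s/\sqrt{\tau_s}$ and fix $\eta\in(0,1/2)$. Define

$$Y_s=\lambda M_s-\tfrac12\lambda^2\tau_s-\tfrac12z^2+\tfrac12U_{1-\eta}^2+\epsilon,\qquad s\ge1-\eta .$$

By (9), $Y_1-y^*=\epsilon-(U_1^2-U_{1-\eta}^2)/2$.

Under $\mathbb Q_\lambda$, the variables $U_1$ and $U_{1-\eta}$ are bounded in $L^2$, and their difference has $L^2$ norm $O(\sqrt\eta)$. The constants here depend only on $\rho$. Hence, outside an event of probability $O(\sqrt\eta/\epsilon)$, we have $0\le Y_1-y^*\le2\epsilon$, and therefore $H(y^*)\le e^{2\epsilon}H(Y_1)$.

With $h=\lambda^2\eta/2$, undoing the change of measure and applying Proposition A.1 gives

$$\mathbb E_\lambda[H(Y_1)\mid\mathcal F_{1-\eta}]=e^{-Y_{1-\eta}}\Pr(Y_1\ge0\mid\mathcal F_{1-\eta})\le\kappa+(4\pi h)^{-1/2}.$$

Since $H\le1$, it follows that $\mathbb E_\lambda[H(y^*)]\le e^{2\epsilon}\kappa+O(\sqrt\eta/\epsilon)+o(1)$, uniformly in $\lambda\in\Lambda$ and in the speed. Also $\int_\Lambda d\lambda/\lambda=\frac12\log\rho+O(\epsilon)$. In (12), let $z\to\infty$, then $\eta\to0$, then $\epsilon\to0$.

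*Lower bound.* Fix a small $\epsilon>0$, and let $\eta$ be much smaller. Choose the speed in three phases.

1. Use speed $1$ on $[0,\eta]$. Select the coordinate of unit variance that is largest at time $\eta$, and drop its index. Put $\lambda_1=M_\eta/\eta$.
2. On $[\eta,1-\eta]$, use the constant speed in $[1,\rho]$ that brings $\tau_{1-\eta}$ closest to $z^2/\lambda_1^2-\gamma\eta$.
3. Put $\lambda_2=M_{1-\eta}/\tau_{1-\eta}$ and $Y_s=\lambda_2M_s-\frac12\lambda_2^2\tau_s-\frac12z^2$. On $[1-\eta,1]$, use the optimal rule of Proposition A.1 for $Y$ if $\lambda_2>0$, and speed $1$ otherwise.

The last phase starts from $y=(X_{1-\eta}^2-z^2)/2$ and has horizon $h=\lambda_2^2\eta/2$. If $\lambda_2>0$, then $Y_1\ge0$ implies $X_1\ge z$ by (9). So the conditional probability of success is at least $V(h,y)$.

For each of the $m$ coordinates, let $E$ be the event that it is selected and that

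$$X_{1-\eta}\ge z\sqrt{1-2\gamma\eta},\qquad|y/h+\gamma|\le(\gamma-1)/2 .$$

These $m$ events are disjoint. On $E$, both $h$ and $A(h,y)$ tend to infinity uniformly, so $V(h,y)\ge(\kappa-o(1))e^y$.

Take $\Lambda=\{\lambda>0:1+\epsilon\le z^2/\lambda^2\le\rho-\epsilon\}$. On $E$, formula (10) gives

$$e^y/L_{1-\eta}\ge(1-o(1))\sqrt{1-2\gamma\eta}\;z\phi(z).$$

It remains to show that $\mathbb Q_\lambda(E)\to1$ uniformly in $\lambda\in\Lambda$. Under $\mathbb Q_\lambda$, each coordinate of $M$ equals $\lambda\tau$ times its covariance with the given coordinate, up to an error bounded in $L^2$. So, with probability tending to one, the given coordinate is selected, and $\lambda_1/\lambda$ and $\lambda_2/\lambda$ tend to $1$ in probability. Because $\eta$ is small relative to $\epsilon$, the target in the second phase is met exactly. Consequently, in probability,

$$\frac yh=\frac{\tau_{1-\eta}-z^2/\lambda_2^2}\eta\to-\gamma,\qquad\frac{X_{1-\eta}^2}{z^2}=1-\gamma\eta\frac{\lambda^2}{z^2}+o(1).$$

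As $\lambda\le z$, this proves the claim. Applying (11) to $\xi=e^y\mathbf 1_E$ and summing over the $m$ coordinates yields

$$\liminf_{z\to\infty}\frac{\Pr(\max X_1\ge z)}{z\phi(z)}\ge\frac m2\,\kappa\sqrt{1-2\gamma\eta}\,\log\frac{\rho-\epsilon}{1+\epsilon}.$$

Let $\eta\to0$ and then $\epsilon\to0$. ∎

We can now answer the question posed in the introduction.

**Theorem V.2** *(The price of uneven trajectory lengths):* Let Assumption III.1 hold, and fix $\mathbb P$, $\Psi$ and $\rho>1$. As $z\to\infty$, both $\liminf_j\mathcal E_j(z,\rho)$ and $\limsup_j\mathcal E_j(z,\rho)$ are asymptotic to

$$\frac{\sqrt\rho-1}{\sqrt\rho+1}\,(\log\rho)\;\alpha(z)\log\frac1{\alpha(z)} .$$

*Proof.* Rescale $\Psi$ and $z$ so that the largest variance is $1$, and let $m$ functions attain it. They are centered and distinct, and $\mathbb P$ has full support, so no two have correlation $1$. The Bonferroni inequalities give $\alpha(z)\sim m\bar\Phi(z)$. Hence

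$$\alpha(z)\log(1/\alpha(z))\sim\tfrac m2z\phi(z).$$

The upper bound follows from Propositions IV.1 and V.1. For the lower bound, apply Proposition V.1 at level $z+z^{-2}$ and then Proposition IV.2, noting that $\phi(z+z^{-2})\sim\phi(z)$. ∎

Theorem V.2 keeps the shape of the ball fixed. One might hope that a large enough confidence level, depending only on $\rho$, would protect every shape. The next result rules this out.

**Theorem V.3** *(No guarantee uniform in the ambiguity set):* Let $\rho>1$ and $\zeta,\epsilon\in(0,1)$. There are $d$ and $z_1,\dots,z_d>0$ such that the sets

$$\big\{\mu:\ |\mathbb E^\mu w_i-\mathbb E^{\widehat{\mathbb P}_N}w_i|\le z_i/\sqrt N,\ i=1,\dots,d\big\}$$

on $\mathcal W=\{-1,1\}^d$ have the following properties.

(i) For every true distribution and every fixed $N$, the set contains the true distribution with probability at least $\zeta$.

(ii) For uniform $\mathbb P$, any $\beta\in(1/2,1)$ and all large $j$, there is a linear instance of spread $\rho$ in which $x_1^j$ violates (4) with probability at least $1-\epsilon$.

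*Proof.* Let $n$ be a large integer, and put $p=(1-\zeta)/(12n)$. Use $n$ groups of coordinates. Group $l$ has $\lfloor p/\bar\Phi(z_{(l)})\rfloor$ members, all with threshold $z_{(l)}$. Property (i) follows from (3) and a union bound.

For (ii), we apply Proposition IV.2 with $\Psi=\{\pm w_i/z_i\}$ and $z=1$. It suffices to take identity covariance and find a Brownian clock for which some $X_1^i$ exceeds $z_i$ with probability greater than $1-\epsilon$. With $n$ fixed, we work in the limit $z_{(1)}\to\infty$ and $z_{(l+1)}/z_{(l)}\to\infty$.

Put $q=p/e$ and $h=\rho^{-1}\log(1/q)$. Divide the end of $[0,1]$ into $n$ consecutive windows, the $l$th of length $2h/z_{(l)}^2$. Use speed $1$ before the first window. Then $\tau\to1$ uniformly on the windows.

Let window $l$ begin at time $s$. So far the speed has depended only on earlier groups. Given their history, the variables $X_s^i$ of group $l$ are therefore independent standard normals. Select the largest. With $\lambda=z_{(l)}/\sqrt{\tau_s}$, apply the optimal rule of Proposition A.1 during the window to

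$$Y=\lambda M^i-\tfrac12\lambda^2\tau-\tfrac12z_{(l)}^2-1 .$$

The horizon is $h/\tau_s\to h$. The initial value $Y_s=z_{(l)}(X_s^i-z_{(l)})-1$ has the limiting distribution function $\exp(-qe^{-y})$.

For $y\in[-\rho h,-h]$, we have $A(h,y)\ge0$ and hence $V(h,y)\ge\kappa e^y/2$. On the same interval $qe^{-y}\le1$, so the limiting density is at least $qe^{-y-1}$. Thus, conditionally on the outcomes of the earlier windows, $Y$ ends the window at or above zero with probability at least

$$\frac{\kappa(\rho-1)}{2e}\,qh-o(1)\ge c\,q\log(1/q),\qquad c:=\frac{\kappa(\rho-1)}{6\rho}.$$

The later windows have total length $o(z_{(l)}^{-2})$, so they change $Y$ by $o(1)$ in probability. Outside an event of vanishing probability, a success in window $l$ therefore gives $Y_1>-1$. By (9), this implies $X_1^i>z_{(l)}$.

All windows fail with probability at most $\exp(-c\,nq\log(1/q))$. The product $nq=(1-\zeta)/(12e)$ does not depend on $n$, whereas $q\to0$ as $n\to\infty$. For large $n$ the bound is less than $\epsilon/2$, which proves (ii). ∎

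We close the section with two guarantees that are uniform in the shape of the ball. The second applies the square-root weighting known from adaptive clinical trials [13], [14].

**Proposition V.4** *(Guarantees that survive):* Let Assumption III.1 hold.

(i) Uniformly over instances of spread $\rho$, the expected fraction of unsafe trajectories among the first $J$ is at most $\rho\,\alpha(z)+o(1)$ as $J\to\infty$.

(ii) Let $n_0=N_0$ and $n_i=T_i$. Let $\widehat{\mathbb P}^{(i)}$ be the empirical distribution of the $i$th batch, and put $H_j=\sum_{i=0}^j\sqrt{n_i}$. Define $\mathcal D^j$ as in (5), but with center and radius

$$H_j^{-1}\sum_{i=0}^j\sqrt{n_i}\,\widehat{\mathbb P}^{(i)}\qquad\text{and}\qquad z\sqrt{j+1}/H_j .$$

Whatever the spread, $\Pr(\mathbb P\notin\mathcal D^j)\to\alpha(z)$ as $j\to\infty$. For every $j$, this probability is at most $\sum_\psi\exp(-2z^2/(\max\psi-\min\psi)^2)$. If all $n_i$ lie in $[a,\rho a]$, the radius is at most $\frac{1+\gamma}{2\sqrt\gamma}\,z/\sqrt{N_j}$.

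*Proof.* (i) Fix $\eta>0$, and let $\sqrt J\le i<J$ and $0\le l<a$. Then $l/N_i\le J^{-1/2}$. By Chebyshev's inequality, given $\max\widehat X_{N_i}>z$, we have $\max\widehat X_{N_i+l}>z-\eta$ with probability $1-o(1)$.

The integers $N_i+l$ are distinct, are at least $\sqrt J$, and lie in a deterministic interval of length $\rho aJ$. By the central limit theorem,

$$(1-o(1))\,a\sum_{\sqrt J\le i<J}\Pr(\max\widehat X_{N_i}>z)\le(\rho aJ+1)\big(\alpha(z-\eta)+o(1)\big).$$

Divide by $aJ$ and let $\eta\to0$.

(ii) The set misses $\mathbb P$ exactly when $\max\sum_{i=0}^j\xi_i>z\sqrt{j+1}$, where $\xi_i=\big(\sqrt{n_i}\,\mathbb E^{\widehat{\mathbb P}^{(i)}}\psi\big)_\psi$. Since $n_i$ is known before its batch is drawn, the $\xi_i$ are martingale differences with conditional covariance $\Sigma$ and bounded fourth moments. The martingale central limit theorem gives the limit. Hoeffding's lemma, applied conditionally to each batch, gives the finite-sample bound.

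For the radius, sum the inequalities $(\sqrt{n_i}-\sqrt a)(\gamma\sqrt a-\sqrt{n_i})\ge0$ to get

$$(1+\gamma)\sqrt a\,H_j\ge N_j+(j+1)\gamma a\ge2\sqrt{(j+1)\gamma aN_j}.\qquad∎$$

For $\rho=2$, the reweighting enlarges the radius by at most about $1.5\%$.

## VI. Examples

*1) The standard total variation radius:* Let $\mathbb P$ be uniform on an even number $k$ of points. The usual total variation radius for confidence $\zeta$ is $z/(2\sqrt N)$, where $(2^k-2)e^{-z^2/2}=1-\zeta$ [15]. This is (5) with $\psi=2(\mathbf 1_D-\mathbb P(D))$ for all nonempty proper subsets $D\subset\mathcal W$. Here $m=\binom k{k/2}$.

By Theorem V.2, as $\zeta\to1$, the worst-case violation probability of a late trajectory divided by $1-\zeta$ is asymptotic to

$$\frac{m}{2^k-2}\cdot\frac{\kappa\log\rho}{2\sqrt{2\pi}}\;z .$$

This tends to infinity. The slack in this radius therefore does not absorb the effect for any $\rho>1$.

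*2) Splitting a load:* Let $\mathcal W=\{0,1\}$ and $\mathbb P(w=1)=p\in(0,\beta)$, and use total variation balls of radius $c/\sqrt N$. Take system (8) with three routes, listed in increasing order of price:

- a risky route of length $a\ge2$;
- a safe route of length $a$ and capacity $1/2$;
- a safe route of integer length $\rho a$, which also gives the initial trajectory.

Let $g(x,w)=(2\beta\delta/p)\,x^{1,1}w$. The true constraint is $u_0^1\le1/2$. With $\widehat p_N$ the empirical frequency of $w=1$, the robust constraint is

$$u_0^1\le\frac{p}{2\min\{\beta,\ \widehat p_N+c/\sqrt N\}}.$$

If $\widehat p_N+c/\sqrt N<p$, the trajectory is unsafe and has length $a$. If the reverse strict inequality holds, it is safe and has length $\rho a$.

Put $z=c/\sqrt{p(1-p)}$. With a deterministic sample size, the probability of an unsafe trajectory would tend to $\bar\Phi(z)$. For a standard Brownian motion $B$, let $O(t)$ be the Lebesgue measure of $\{s\le t:B_s>z\sqrt s\}$.

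**Proposition VI.1** *(Unsafe fraction in a fixed instance):* The fraction of unsafe trajectories among the first $J$ converges in law to the unique $F\in[0,1]$ with

$$F=O\big(\rho-(\rho-1)F\big).$$

For fixed $z$, $F\to1$ almost surely as $\rho\to\infty$. For fixed $\rho>1$, $\mathbb EF\sim\rho\,\bar\Phi(z)$ as $z\to\infty$.

*Proof.* Call $N$ *bad* if $\widehat p_N+c/\sqrt N<p$. The set $\{s:B_s=z\sqrt s\}$ is almost surely null. By Donsker's theorem, the number of bad $N\le aJt$, divided by $aJ$, converges in law to $O(t)$ as a process. For the same reason, only $o(J)$ of the first $J$ iterations, in probability, contain an index at which $\widehat p_N+c/\sqrt N-p$ vanishes or changes sign.

Every other iteration either is unsafe and covers $a$ bad indices, or is safe and covers $\rho a$ indices that are not bad. The unsafe fraction thus satisfies the stated equation up to an error $o(1)$. The map $F\mapsto F-O(\rho-(\rho-1)F)$ increases with slope at least one, which gives uniqueness and convergence.

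If $F<1-\epsilon$, then $F\ge O(\epsilon\rho)$. The process $e^{-t/2}B_{e^t}$ is ergodic, so $O(t)\to\infty$ almost surely. This proves the first limit.

For the second, $F\le O(\rho)$ and $\mathbb EO(t)=t\bar\Phi(z)$. Moreover, $F\ge O(\rho-\eta)$ unless $O(\rho)>\eta/(\rho-1)$. For $s\ne t$, we have $\Pr(B_s>z\sqrt s,\ B_t>z\sqrt t)=o(\bar\Phi(z))$, so dominated convergence gives $\mathbb E[O(\rho)^2]=o(\bar\Phi(z))$. Hence $\mathbb EF\ge(\rho-\eta-o(1))\bar\Phi(z)$ for every $\eta\in(0,\rho)$. ∎

## VII. Conclusions

Collecting one sample per time-step lets an iterative controller influence its own sample size. For a fixed polyhedral ball on a finite support, we determined the resulting worst-case loss of safety exactly, in the limit of late iterations and high confidence. We also showed that no bound on an individual trajectory holds uniformly over ambiguity sets, whereas averaging over iterations or reweighting the batches does give one.

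Three questions remain open here. The first is the exact worst case at a moderate confidence level. The second is the exact worst case when a small $\beta$ is prescribed, so that the constraint sees only some faces of the ball. The third is the extension of Theorem V.2 to continuous supports.

## Appendix

The problem below is a special case of the two-mode problem of McNamara [11], to whom the straight switching line is due. We need its value in explicit form, so we verify it directly. For $h>0$ and $y\in\mathbb R$, define

$$A(h,y)=\min\Big\{\frac{y+\rho h}{\sqrt{2\rho h}},\ -\frac{y+h}{\sqrt{2h}}\Big\},\qquad V(h,y)=\max_{v\in\{1,\rho\}}\Phi\Big(\frac{y-vh}{\sqrt{2vh}}\Big)+\kappa e^y\,\Phi(A(h,y)).$$

**Proposition A.1** *(Straight boundary):* Let $(M,\tau)$ be a scalar clocked martingale with $\Sigma=1$, and let $0\le s_0<s_1\le1$. Let $\lambda>0$ and $y$ be $\mathcal F_{s_0}$-measurable. Put $h=\lambda^2(s_1-s_0)/2$ and

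$$Y_s=y+\lambda(M_s-M_{s_0})-\tfrac12\lambda^2(\tau_s-\tau_{s_0}).$$

Then $\Pr(Y_{s_1}\ge0\mid\mathcal F_{s_0})\le V(h,y)$. Equality holds for the Brownian clock that uses speed $\rho$ when $Y_s<-\gamma\lambda^2(s_1-s)/2$ and speed $1$ otherwise. Moreover,

$$\kappa\,\Phi(A(h,y))\le e^{-y}V(h,y)\le\kappa+(4\pi h)^{-1/2}. \tag{A.1}$$

*Proof.* In both the maximum and the minimum, the expression containing $\rho$ is active for $y\le-\gamma h$, and the other is active for $y\ge-\gamma h$. On the line $y=-\gamma h$, the function $A$ takes its largest value $A_0=(\gamma-1)\sqrt{h/2}$. Off the line, both terms of $V$ solve

$$V_h=v\,(V_{yy}-V_y),$$

with $v=\rho$ on the left and $v=1$ on the right.

Since $(1+\kappa)/\gamma=1-\kappa$, differentiation gives the same formula on both sides:

$$e^{-y}V_y=\kappa\,\Phi(A)+\frac{1-\kappa}{\sqrt{2h}}\,\phi(A).$$

Differentiating once more,

$$V_{yy}-V_y=\frac{1-\kappa}{\sqrt{2h}}\,e^y\,(A_0-A)\,\phi(A)\,A_y .$$

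This is continuous, nonnegative on the left of the line, and nonpositive on the right. Hence $V$ is of class $C^{1,2}$ and

$$V_h=\max_{1\le v\le\rho}v\,(V_{yy}-V_y).$$

The function $V$ increases in $y$ from $0$ to $1$. It tends to $\mathbf 1\{y_0>0\}$ as $(h,y)\to(0,y_0)$ with $y_0\ne0$.

By Itô's formula, $V(\lambda^2(s_1-s)/2,\,Y_s)$ is a bounded supermartingale on $[s_0,s_1)$. Letting $s\uparrow s_1$ gives $\Pr(Y_{s_1}>0\mid\mathcal F_{s_0})\le V(h,y)$. Shifting $y$ and using continuity extends the bound to $\{Y_{s_1}\ge0\}$.

Under the stated rule, $Y_s+\gamma\lambda^2(s_1-s)/2$ solves a scalar equation whose coefficients are step functions and whose diffusion coefficient is positive. Pathwise uniqueness holds for such equations [16], so the solution is strong. The supermartingale is then a martingale, and its limit is at most $\mathbf 1\{Y_{s_1}\ge0\}$. This gives equality.

Finally, (A.1) follows from the definition of $V$ and

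$$e^{-y}\,\Phi\Big(\frac{y-vh}{\sqrt{2vh}}\Big)=\int_0^\infty\frac{e^{-x}}{\sqrt{2vh}}\,\phi\Big(\frac{x-y-vh}{\sqrt{2vh}}\Big)dx\le(4\pi h)^{-1/2}.\qquad∎$$
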